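# Convex doubly-robust kernel machines: a sharp propensity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** When responses are missing at random, the doubly-robust version of the quadratic loss is convex, but that of many other losses is not. We ask whether convexity can be restored by passing to a calibrated surrogate loss with finitely many outputs. For piecewise smooth regression losses whose risk has positive curvature, the answer changes at an explicit value of the propensity score, determined by the jumps of the second derivative of the loss. Above this threshold we construct a convex doubly-robust kernel machine and prove an oracle inequality. Below it no such surrogate exists, in any dimension. With an unrestricted working model, the threshold is zero for smooth strongly convex losses and 8/9 for the 0.9-expectile. For quantiles, any amount of missingness raises the necessary number of outputs from one to $K-1$ when the response and its working model take $K$ values, and to infinity when they are continuous.

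**MSC2020 subject classifications:** Primary 62D10; secondary 62G08, 68Q32.

**Keywords and phrases:** Kernel machines, missing responses, doubly-robust loss, convex surrogate, calibration, expectile, quantile.

## Contents

1 Introduction
2 Preliminaries
3 Kernel machines with auxiliary outputs
4 Theoretical results
5 Examples
6 Conclusion and discussion
A Computation details in Section 5
B Proofs
References

## 1. Introduction

We study which regression problems with missing responses can be solved by minimizing a loss that is both convex and doubly robust. As an example, take a survey in which the homeless are counted in only a fraction of the census tracts. A planner who allocates shelter beds may need an upper quantile or expectile of the count, rather than its mean. With complete data, each of these minimizes a convex loss. With missing responses, the standard correction is augmented inverse probability weighting (Robins et al., 1994). It estimates the risk without bias if either the missing mechanism or the conditional distribution of the response is modeled correctly. However, it subtracts one convex function from another.

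Liu and Goldberg (2020) identified the combination of convexity and double robustness as a main difficulty in building kernel machines for such data. They showed that the augmented quadratic loss is convex, and left other losses for future work. A prediction problem is not tied to one loss, though. One may reparametrize the prediction, add auxiliary outputs, and recover the prediction through a link function. We therefore ask whether *any* surrogate for a given problem has a convex augmented loss.

For missing and corrupted responses, the known positive results rest on curvature that does not depend on the response. Chakrabortty et al. (2019) and Angelopoulos et al. (2023) obtained convex corrected objectives for losses of generalized linear type. Natarajan et al. (2013) and van Rooyen and Williamson (2018) gave conditions of the same kind for noisy labels. Van der Laan et al. (2024) exhibited nonconvex orthogonal losses. They avoided them by refitting the outcome model on a growing sieve, which reproduces the augmented risk asymptotically.

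For complete data, Agarwal and Agarwal (2015), Ramaswamy and Agarwal (2016), and Finocchiaro et al. (2021) bounded the dimension of convex surrogates from below. They used the fact that a surrogate minimizer stays optimal along a large flat set of distributions. These bounds cannot exceed one for our problems, since the target loss is already convex in one variable. We extend their flat sets to signed measures, where the obstruction lies.

Our first contribution is a sharp threshold. Let $J$ be the largest jump in the second derivative of the loss, and $m$ the least curvature of the risk at its minimizer. With an unrestricted working model, a convex doubly-robust loss exists when the working propensities stay above $J/(J+m)$, maximized over the location of the minimizer. None exists below that value. The negative statement assumes no smoothness of the surrogate, no continuity of the link, and no existence of minimizers. The positive statement extends the machine of Liu and Goldberg to every smooth strongly convex loss of the residual, for every positive lower bound on the propensity.

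Our second contribution concerns losses with linear tails, such as the pinball, Huber and $\varepsilon$-insensitive losses. Here a single continuous working distribution can rule out every finite dimension, however few responses are missing. For quantiles, an impossibility result holds even when unbiasedness of the risk is not required.

Section 2 fixes notation, and Section 3 constructs the new loss and its kernel machine. Section 4 states the theorems, which Section 5 applies to standard losses. Section 6 discusses their scope. Longer calculations and proofs are in the appendices.

## 2. Preliminaries

Let $Y\in\mathcal Y=[0,1]$ be the response, $X$ the covariates, and $R$ the indicator that $Y$ is observed.

**Assumption 2.1.** *$R$ and $Y$ are conditionally independent given $X$.*

Write $\pi^0(x)=\mathrm P(R=1\mid X=x)$, and let $F_x$ be the distribution of $Y$ given $X=x$. The target loss is $L(y,t)=\varphi(t-y)$ for $t\in[0,1]$. Here $\varphi$ is continuous and convex on $[-1,1]$, with a minimum at zero.

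A *surrogate with $d$ outputs* consists of a convex set $U\subset\mathbb R^d$, a loss $S:\mathcal Y\times U\to\mathbb R$, and an arbitrary link $\kappa:U\to[0,1]$. We require only that each $S(\cdot,u)$ be bounded and Borel. For a finite signed measure $q$ on $\mathcal Y$, put
$$S_q(u)=\int S(y,u)\,dq(y),\qquad S^*(q)=\inf_{u\in U}S_q(u),$$
and define $L_q$ and $L^*(q)$ likewise. We identify absolutely continuous measures with their densities, and write $\|q\|_1$ for the total variation norm.

**Definition 2.1.** *The surrogate is calibrated at a distribution $P$ if $S^*(P)>-\infty$, and $S_P(u_n)\to S^*(P)$ implies $L_P(\kappa(u_n))\to L^*(P)$.*

Throughout, $p\in(0,1)$ is a lower bound on the working propensity, and $\gamma=(1-p)/p$.

## 3. Kernel machines with auxiliary outputs

### 3.1. Doubly-robust losses

Fix a covariate value, a working propensity $\pi$, and a working distribution $G$ for the response. Charge $\ell_1(y,u)$ to a complete case and $\ell_0(u)$ to an incomplete one. This loss is *doubly robust for $S$* if
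$$\pi^0\int\ell_1(y,u)\,dF(y)+(1-\pi^0)\ell_0(u)=S_F(u)$$
for all $(\pi^0,F)$ such that $\pi^0=\pi$ or $F=G$. The following fact is classical.

**Lemma 3.1.** *The only doubly-robust loss for $S$ is the augmented loss*
$$S^{\pi,G}(R,Y,u)=\frac R\pi S(Y,u)-\frac{R-\pi}{\pi}S_G(u).\tag{3.1}$$

*Proof.* Taking $F=G$ and two values of $\pi^0$ gives $\ell_0=S_G$. Taking $\pi^0=\pi$ and a point mass for $F$ then determines $\ell_1$. Conversely, (3.1) has mean $S_F+(\pi^0/\pi-1)(S_F-S_G)$. □

For a class $\mathcal G$ of working distributions, call $S$ *$(p,\mathcal G)$-convex* if $S(y,\cdot)-(1-p)S_G$ is convex for all $y\in\mathcal Y$ and $G\in\mathcal G$.

**Lemma 3.2.** *The loss (3.1) is convex in $u$ for all $R$, $Y$, $\pi\in[p,1]$ and $G\in\mathcal G$ if and only if $S$ is $(p,\mathcal G)$-convex. In that case $S_q$ is convex whenever*
$$q(\mathcal Y)>0\quad\text{and}\quad q+\gamma\,q(\mathcal Y)\,G\ge0\ \text{ for some }G\in\mathcal G.\tag{3.2}$$

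*Proof.* Necessity is the case $R=1$, $\pi=p$. Under (3.2), $Q=pq/q(\mathcal Y)+(1-p)G$ is a distribution, and $S_q$ is a positive multiple of the convex function $S_Q-(1-p)S_G$. Finally, (3.1) equals $S_q$ for some $q$ satisfying (3.2). □

### 3.2. The lifted loss

**Assumption 3.1.** *The derivative $\psi=\varphi'$ is continuous and vanishes only at zero. For some finite $\Sigma\subset(-1,1)$, $\psi'$ exists and is uniformly continuous on each component of $(-1,1)\setminus\Sigma$.*

Partition $\mathcal Y$ into intervals $B_1,\dots,B_N$ of length $1/N$, with midpoints $y_1,\dots,y_N$. Let $e(y)\in\mathbb R^N$ be the indicator vector of the interval containing $y$. Define $g=(g_1,\dots,g_N)$ on $[0,1]$ by integrating
$$g_j''(t)=\operatorname*{ess\,inf}_{y\in B_j}\psi'(t-y),\qquad g_j(0)=g_j'(0)=0.$$
Fix constants $\omega,\Lambda>0$ and $C\ge0$. For $w$ in the probability simplex $\Delta\subset\mathbb R^N$, put
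$$I(w)=\Big\{t\in[0,1]:\Big|\sum_jw_j\psi(t-y_j)\Big|\le2\omega\Big\},\qquad\Theta(t,w)=C\operatorname{dist}(t,I(w))^2.$$
The set $I(w)$ is a nonempty closed interval. Extend $L(y,\cdot)$, $g$ and $\Theta(\cdot,w)$ to $\mathbb R$ by their tangent lines at $0$ and $1$.

The *lifted loss* has outputs $(t,v)\in\mathbb R\times\mathbb R^N$ and is
$$S(y,(t,v))=L(y,t)+\sup_{w\in\Delta}\Big[\{w-e(y)\}\cdot\{v+g(t)\}+\Theta(t,w)-\Lambda|w|^2\Big].\tag{3.3}$$
Its link $\kappa$ clips $t$ to $[0,1]$. The loss is Lipschitz in $(t,v)$, with a constant $C_S$ that does not depend on $y$.

When $C=0$, the second term is, up to a constant, a Fenchel–Young loss for the binned response (Blondel et al., 2020). The shift by $g(t)$ is the essential step. It removes most of the response-dependent curvature of $L$ and replaces it with curvature common to all responses.

### 3.3. Lifted kernel machines

Let $\widetilde X$ be the part of $X$ used for prediction, with values in a compact metric space. Liu and Goldberg take $\widetilde X=X$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a universal kernel $k\le1$ on that space.

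Let $\widehat\pi(x)\in[p,1]$ and $\widehat G_x\in\mathcal G$ be working models fitted on a separate sample. Given $n$ independent observations, define
$$\widehat f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal H^{N+1}}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^nS^{\widehat\pi(X_i),\widehat G_{X_i}}\big(R_i,Y_i,f(\widetilde X_i)\big).\tag{3.4}$$
If $S$ is $(p,\mathcal G)$-convex, this problem is strongly convex for every sample, even when both working models are wrong.

## 4. Theoretical results

### 4.1. Assumptions and conditions

Fix $B\ge1$. For $\alpha\in[0,1]$, let $\mathcal G_\alpha$ consist of the mixtures $\alpha G_1+(1-\alpha)G_0$, where $G_1$ is any distribution and $G_0$ has a density bounded by $B$. Thus $\mathcal G_0$ describes working models with bounded densities. The class $\mathcal G_1$ is unrestricted and includes imputation by a single value.

Under Assumption 3.1, define for $0<t<1$
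$$J(t)=\max\{|\psi'(s+)-\psi'(s-)|:\ s\in\Sigma,\ 0<t-s<1\},$$
$$m(t)=\inf\{L_P''(t):\ P\text{ a bounded probability density with }L_P'(t)=0\},$$
where an empty maximum is zero. With $0/0=0$, set
$$\pi_\alpha=\sup_{0<t<1}\frac{\alpha J(t)}{\alpha J(t)+m(t)}.\tag{4.1}$$

**Condition 4.1.** *$\inf_t m(t)>0$.*

**Condition 4.2.** *The function $\varphi$ is affine with negative slope on $[-1,s_-]$ and with positive slope on $[s_+,1]$. These intervals are maximal, and $s_+-s_-<1$.*

**Remark 4.1.** Condition 4.1 holds if $\varphi$ is strongly convex. Condition 4.2 holds for the pinball loss $\varphi(s)=(1\{s\ge0\}-\beta)s$, $0<\beta<1$, with $s_\pm=0$. It also holds for the Huber and $\varepsilon$-insensitive losses with parameter less than $1/2$.

### 4.2. The propensity threshold

**Theorem 4.1.** *Let Assumption 3.1 hold.*

*(i) If $p<\pi_\alpha$, then no surrogate with finitely many outputs is both $(p,\mathcal G_\alpha)$-convex and calibrated at every density bounded away from zero and infinity.*

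*(ii) If $p>\pi_\alpha$ and Condition 4.1 holds, then $N,\omega,C,\Lambda$ can be chosen so that the lifted loss is $(p,\mathcal G_\alpha)$-convex and, for every distribution $P$ and every $u$,*
$$L_P(\kappa(u))-L^*(P)\le S_P(u)-S^*(P).\tag{4.2}$$

The formula has a simple interpretation. The augmented loss of a complete case is a risk under a signed measure, whose negative part can concentrate mass $\alpha\gamma$. Finitely many outputs cannot reliably distinguish nearby masses on the two sides of a curvature jump. A positive and a negative mass placed there lower the curvature by $\alpha\gamma J$, and (4.1) is the point at which this equals $m$.

### 4.3. Losses with linear tails

In the next theorem the surrogate may be designed for the particular $p$ and $G$.

**Theorem 4.2.** *Let Condition 4.2 hold, and let $p\in(0,1)$ be arbitrary. Suppose that the support of $G$ contains points $y_1<\dots<y_K$ with $y_2-y_1>s_+-s_-$. If a surrogate is $(p,\{G\})$-convex and calibrated at every distribution with a bounded density with respect to $G$, then it has at least $K-1$ outputs. In particular, no such surrogate exists when $G$ has support $[0,1]$.*

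For a response with $K$ values, the quadratic loss on $K-1$ class indicators estimates the whole conditional distribution, and its augmented loss is convex. The theorem says that a single quantile needs as many outputs.

One might hope to avoid this by giving up unbiasedness of the risk. The following result excludes every convex loss that finds the correct quantile whenever one working model is right in each stratum.

**Theorem 4.3.** *Let $p,\beta\in(0,1)$, and let $G$ have a density bounded away from zero and infinity. Consider two strata of equal size. In the first, $Y\sim F$ is observed with probability $p$. In the second, $Y\sim G$ is always observed.*

*Let $\ell_0$ and $\ell_1(y,\cdot)$ be any convex functions on $U\subset\mathbb R^d$, with $\ell_1(\cdot,u)$ bounded and Borel, and let $\kappa$ be any link. Then, for some $F$, either the expected loss is unbounded below, or it has a minimizing sequence $u_n$ such that $\kappa(u_n)$ does not converge to the $\beta$-quantile of $(F+G)/2$.*

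### 4.4. Theoretical results of the lifted kernel machines

Write $\mathcal R_S(f)=\mathrm E\,S(Y,f(\widetilde X))$, and let $\mathcal R_S^*$ be its infimum over measurable $f$. Define $\mathcal R_L$ and $\mathcal R_L^*$ likewise. Put
$$A(\lambda)=\inf_{f\in\mathcal H^{N+1}}\{\lambda\|f\|^2+\mathcal R_S(f)\}-\mathcal R_S^*,\qquad\mathrm{Err}=\mathrm E_X\Big[\Big|\frac{\pi^0(X)}{\widehat\pi(X)}-1\Big|\,\|F_X-\widehat G_X\|_1\Big].$$

**Theorem 4.4.** *Let Assumption 2.1 hold, let $S$ be the loss of Theorem 4.1(ii), and let $\widehat G_x\in\mathcal G_\alpha$. Conditionally on the working models,*
$$\mathrm E\,\mathcal R_L(\kappa\circ\widehat f_\lambda)-\mathcal R_L^*\le A(2\lambda)+\frac{C_S^2}{\lambda}\Big(\frac4{p^2n}+\frac{\mathrm{Err}^2}2\Big).$$
*Moreover, $A(\lambda)\to0$ as $\lambda\to0$.*

**Corollary 4.1.** *Suppose in addition that either $\sup_x|\widehat\pi(x)-\pi^0(x)|$ or $\sup_x\|\widehat G_x-F_x\|_1$ is $\mathrm O_p(n^{-1/2})$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, the machine is universally consistent. If $A(\lambda)=\mathrm O(\lambda^\theta)$ for some $\theta\in(0,1]$, then $\lambda_n=n^{-1/(\theta+1)}$ gives excess risk $\mathrm O_p(n^{-\theta/(\theta+1)})$.*

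## 5. Examples

Table 1 lists the thresholds for several standard losses. The calculations are in Appendix A.

TABLE 1. *Infimum of the values of $p$ that allow a convex augmented loss. The entry 1 means that no $p<1$ does.*

| Target loss | $L$ itself, $\mathcal G_1$ | Best surrogate, $\mathcal G_1$ | Best surrogate, $\mathcal G_0$ |
|---|---|---|---|
| Quadratic | 0 | 0 | 0 |
| Log-cosh, scale $\delta$ | $\tanh^2(1/\delta)$ | 0 | 0 |
| Expectile, level $\beta\in[1/2,1)$ | $2-1/\beta$ | $2-1/\beta$ | 0 |
| Huber, $1/2\le\delta<1$ | 1 | $1/(1+\delta)$ | 0 |
| Huber, $\delta<1/2$ | 1 | 1 | 1 |
| Pinball; $\varepsilon$-insensitive, $\varepsilon<1/2$ | 1 | 1 | 1 |

With an unrestricted working model, auxiliary outputs remove the obstruction entirely for the log-cosh loss and partly for the Huber loss with $\delta\ge1/2$. For expectiles they do not help at all. The 0.9-expectile needs one output if $p\ge8/9$, and no finite number suffices otherwise.

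## 6. Conclusion and discussion

Under Assumption 3.1 and Condition 4.1, only the jumps of the second derivative stand between a regression loss and a convex doubly-robust kernel machine. Continuous variation of the curvature can always be absorbed by auxiliary outputs.

The negative results concern losses charged to individual observations, with a fixed number of outputs and exact calibration. They do not exclude sieve methods or weaker notions of robustness. For instance, when $\widetilde X=X$ and $\pi^0>0$, the complete cases alone identify the Bayes predictor. Double robustness of the risk matters when the predictor is restricted, as when $\widetilde X$ omits variables that affect missingness.

We have not settled the boundary case $p=\pi_\alpha$ in general, or all losses satisfying neither Condition 4.1 nor Condition 4.2. The least number of outputs above the threshold is also open. When $\inf\psi'>\gamma\alpha\sup J$, which covers the log-cosh and expectile losses above their thresholds, the proof allows $C=0$. Evaluating (3.3) then amounts to a projection onto the simplex. We make no claim about its cost when $C>0$.

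## Appendix A: Computation details in Section 5

Under Assumption 3.1,
$$m(t)\le m_0:=\min\{\psi'(0-),\psi'(0+)\}.\tag{A.1}$$
To see this, take the uniform density on an interval of length $h$ adjacent to $t$, on the side of smaller curvature. Mixing in weight $\mathrm O(h)$ of the uniform density on $[0,t]$ or $[t,1]$ makes $L_P'(t)=0$. Then let $h\to0$.

Also, $L$ itself is $(p,\mathcal G_1)$-convex exactly when $\psi'(t-y)\ge(1-p)\psi'(t-y')$ wherever both sides are defined.

*Log-cosh loss.* Here $\psi'(s)=\operatorname{sech}^2(s/\delta)$. Thus $J=0$, and the smallest curvature ratio is $\operatorname{sech}^2(1/\delta)$.

*Expectile loss.* Here $\psi'$ takes the values $\beta$ and $1-\beta$. For $\beta\ge1/2$ we have $J=2\beta-1$ and, by (A.1), $m=1-\beta$. The loss itself is $(p,\mathcal G_1)$-convex exactly when $p\ge2-1/\beta$.

*Huber loss with $1/2\le\delta<1$.* Here $\psi(s)=\max\{-\delta,\min(s,\delta)\}$. On $[1-\delta,\delta]$ we have $J=0$ and $m=1$. For $t<1-\delta$ we have $J(t)=1$ and $L_P''(t)=1-r$, where $r=P(Y>t+\delta)$. The constraint gives $0=L_P'(t)\le(1-r)t-r\delta$. Equality is approached by placing the remaining mass near zero, so $m(t)=\delta/(\delta+t)$. The case $t>\delta$ is symmetric. Hence $\pi_\alpha=\alpha/(\alpha+\delta)$.

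The last two rows follow from Theorem 4.2 with $G$ uniform.

## Appendix B: Proofs

### B.1. Flat subspaces

As an infimum of linear functions, $S^*$ is concave and positively homogeneous, and it is upper semicontinuous on finite-dimensional spaces. Calibration extends by scaling to nonzero positive measures. If $S^*$ is finite and affine on the segment $[q-z,q+z]$, then
$$S_q(u)-S^*(q)=\tfrac12\sum_\pm\{S_{q\pm z}(u)-S^*(q\pm z)\}.\tag{B.1}$$
In that case every minimizing sequence for $S_q$ is minimizing for $S_{q+z}$ and $S_{q-z}$.

Let $\mathcal M$ be a finite-dimensional space of signed measures, and let $\mathcal C=\{q\in\mathcal M:S_q\text{ is convex}\}$. Call a subspace $Z\subset\mathcal M$ *flat at $P$* if $S^*$ is finite and affine on $(P+Z)\cap\mathcal C$. The next lemma is a signed version of the flat-set argument of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021).

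**Lemma B.1.** *Let $P$ be interior to $\mathcal C$, with $S^*(P)>-\infty$.*

*(i) Some subspace of codimension at most $d$ is flat at $P$.*

*(ii) Suppose that $P_n\to P$, $S^*(P_n)\to S^*(P)$, and $Z_n$ is flat at $P_n$. If the $Z_n$ have equal dimension and converge to $Z$, then $Z$ is flat at $P$.*

*Proof.* Passing to the affine hull, we may assume that $U$ has interior. For $q\in\mathcal C$, the infimum of $S_q$ over $\operatorname{int}U$ is $S^*(q)$. Every $S_q$ with $q\in\mathcal M$ is a difference of convex functions, and so is continuous on $\operatorname{int}U$.

For (i), take compact convex sets $U_n$ increasing to $\operatorname{int}U$. Convolve every $S_q$ with one smooth probability density of sufficiently small support. The resulting $S_q^n$ is smooth near $U_n$, linear in $q$, convex for $q\in\mathcal C$, and within $\|q\|_1/n$ of $S_q$ on $U_n$.

Let $u_n$ minimize $S_P^n$ over $U_n$, and let $Z_n=\{z:\nabla S_z^n(u_n)=0\}$. This subspace has codimension at most $d$. For $q\in(P+Z_n)\cap\mathcal C$, the first-order condition shows that $u_n$ also minimizes $S_q^n$ over $U_n$. Put $P_n=P$ and $l_n(q)=S_q^n(u_n)$, and pass to a subsequence along which $Z_n\to Z$.

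For (ii), let $l_n$ be the affine extension of $S^*$ to $P_n+Z_n$.

In both cases $l_n(P_n)\to S^*(P)$. Also, for each $u\in\operatorname{int}U$ and all large $n$,
$$l_n(q)\le S_q(u)+\|q\|_1/n\qquad\text{on }(P_n+Z_n)\cap\mathcal C.$$
The $l_n$ are therefore bounded above on balls of fixed radius about $P_n$, so their slopes are bounded. A subsequence converges to an affine function $l$ on $P+Z$.

The inequality $l(q)\le S_q(u)$ holds on $(P+Z)\cap\operatorname{int}\mathcal C$, and by continuity in $q$ on $(P+Z)\cap\mathcal C$. Thus $S^*-l$ is concave and nonnegative there. It vanishes at the relative interior point $P$, so it vanishes identically. □

### B.2. A constraint on flat directions

In this subsection, $L$ either satisfies Assumption 3.1 or is the pinball loss. Let $\mathcal P$ be the open cone of functions in $L^\infty[0,1]$ with positive essential infimum. For $q\in L^\infty$, put
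$$V_q(t)=L_q'(t)=\int\psi(t-y)q(y)\,dy.$$
This is linear in $q$ and jointly continuous. For $P\in\mathcal P$ it is strictly increasing in $t$. Its root $T(P)$ lies in $(0,1)$ and depends continuously on $P$.

**Lemma B.2.** *Suppose that $S_P$ is convex for all $P\in\mathcal P$, and that the surrogate is calibrated on a nonempty open cone $\mathcal O\subset\mathcal P$. Then there are a probability density $P\in\mathcal O$ and a continuous nondecreasing function $\tau:[0,\sigma_0]\to(0,1)$, with $\sigma_0>0$, such that the following hold.*

*(a) $\tau(0)=T(P)<\tau(\sigma)$ for all $\sigma>0$.*

*(b) If $z\in L^\infty$ and $S^*$ is finite and affine on $[P-\epsilon z,P+z]$ for some $\epsilon>0$, then $V_{P+z}(T(P))=0$ and*
$$\int_0^\sigma V_{P+z}(\tau(r))\,dr\ge0\qquad(0\le\sigma\le\sigma_0).\tag{B.2}$$

The measure $P+z$ need not be positive, and $\tau$ does not depend on $z$. The integral is of the kind that appears in Osband's principle (Gneiting, 2011). The proof uses the partial Legendre transform, a classical device for the homogeneous Monge–Ampère equation.

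*Proof.* By (B.1) and calibration,
$$T(Q)=T(Q')\quad\text{if }Q,Q'\in\mathcal O\text{ and }S^*\text{ is affine on }[Q,Q'].\tag{B.3}$$

*Step 1: choice of $P$.* For $Q\in\mathcal O$, let $\mathcal N(Q)$ be the set of $z$ such that $\theta\mapsto S^*(Q+\theta z)$ is affine near zero. This is a subspace. Indeed, on the plane through two such segments, a supporting affine function at $Q$ agrees with $S^*$ on both segments, and hence on their convex hull.

By Lemma B.1(i), $\mathcal N(Q)$ meets every $(d+1)$-dimensional subspace nontrivially, so its codimension is at most $d$. By (B.3), the nonzero functional $z\mapsto V_z(T(Q))$ vanishes on $\mathcal N(Q)$. This already gives the first assertion in (b).

Choose $P\in\mathcal O$ with the largest codimension $k\ge1$. Let $D\cong\mathbb R^k$ be a complement of $\mathcal N(P)$, and let $\mathbb B\subset D$ be a closed ball about zero with $P+\mathbb B\subset\mathcal O$.

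Consider the epigraph of $x\mapsto-S^*(P+x)$ over $\mathbb B$, truncated above. The point of the graph over zero is extreme. By Straszewicz's theorem, the exposed points of a compact convex set are dense among its extreme points (Rockafellar, 1970, Theorem 18.6). Hence, at some $x_0\in\operatorname{int}\mathbb B$, this function has an affine minorant touching only at $x_0$.

It follows that $D\cap\mathcal N(P+x_0)=\{0\}$. By the maximality of $k$, $D$ is also a complement of $\mathcal N(P+x_0)$. Replace $P$ by $P+x_0$ and shrink $\mathbb B$. For some $\zeta_0\in\mathbb R^k$, we now have
$$\Psi_0(x):=S^*(P)-S^*(P+x)-\zeta_0\cdot x>0\qquad(x\in\mathbb B\setminus\{0\}).\tag{B.4}$$

Put $t_0=T(P)$, and define $a(t)\in\mathbb R^k$ by $a(t)\cdot x=V_x(t)$. Then $a(t_0)\ne0$. Move $\zeta_0$ in the direction $-a(t_0)$ as far as possible while keeping $\Psi_0\ge0$. This preserves (B.4). Indeed, by (B.3), a zero $x$ of the new function satisfies $a(t_0)\cdot x=0$, so it is also a zero of the old one. We obtain
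$$-\sigma a(t_0)\notin\partial\Psi_0(0)\qquad(\sigma>0).\tag{B.5}$$

*Step 2: the partial Legendre transform is affine.* Fix $z\in\mathcal N(P)\setminus\{0\}$, and let $c_z$ be the slope of $S^*$ at $P$ along $z$. Define the convex function
$$\Psi(x,\theta)=S^*(P)+\theta c_z-S^*(P+x+\theta z)-\zeta_0\cdot x.$$
Choose $\epsilon\in(0,1)$ such that $\Psi(0,\theta)=0$ and $P+\mathbb B+\theta z\subset\mathcal O$ for $|\theta|\le\epsilon$. For these $\theta$, put
$$\Gamma(\zeta,\theta)=\max_{x\in\mathbb B}\{\zeta\cdot x-\Psi(x,\theta)\}.$$

The midpoint of $(x,\theta)$ and $(0,-\theta)$ is $(x/2,0)$, so $\Psi(x,\theta)\ge2\Psi_0(x/2)$. Thus $\Gamma(0,\theta)=0$. By (B.4), there is also an open ball $\Omega$ about zero, *independent of $z$*, such that all maximizers lie in $\operatorname{int}\mathbb B$ when $\zeta\in\Omega$.

We claim that the continuous concave function $\Gamma(\zeta,\cdot)$ is affine for each $\zeta\in\Omega$. Otherwise there is $\theta_1\in(-\epsilon,\epsilon)$ with no neighborhood on which it is affine. Let $x_1$ be an extreme point of the set of maximizers at $\theta_1$.

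Suppose that $\Psi$ is affine on a short segment centered at $(x_1,\theta_1)$. Along that segment, $\zeta\cdot x-\Psi(x,\theta)$ is an affine minorant of the concave function $\Gamma(\zeta,\theta)$. It touches at the center, so the two coincide. By the choice of $\theta_1$, $\theta$ is constant on the segment. By the choice of $x_1$, the segment is then a single point.

Hence $\mathcal N(P+x_1+\theta_1z)$ meets $D+\mathbb Rz$ only at zero. Its codimension exceeds $k$, a contradiction.

*Step 3: a transport equation.* Fix $\zeta\in\Omega$. By Step 2, the pairs $(x,\theta)$ with $\Psi(x,\theta)=\zeta\cdot x-\Gamma(\zeta,\theta)$ form a convex set on which $\Psi$ is affine. By (B.3), $T(P+x+\theta z)$ takes a single value $t(\zeta)$ on this set.

Setting $\theta=0$ shows that $t(\zeta)$ does not depend on $z$. It is continuous in $\zeta$, because limits of maximizers are maximizers, and $t(0)=t_0$. The subgradients of $\Gamma(\cdot,\theta)$ at $\zeta$ are exactly the maximizers $x$, and each of them satisfies
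$$-a(t(\zeta))\cdot x=V_{P+\theta z}(t(\zeta)).\tag{B.6}$$

Peano's existence theorem gives a $C^1$ curve $\zeta:[0,\sigma_0]\to\Omega$ with $\zeta(0)=0$ and $\zeta'=-a(t(\zeta))$. Put $\tau(\sigma)=t(\zeta(\sigma))$. The function $\Gamma(\cdot,\theta)$ is convex and Lipschitz, and by (B.6) all its subgradients give the same derivative along the curve. Therefore
$$\Gamma(\zeta(\sigma),\theta)=\int_0^\sigma V_{P+\theta z}(\tau(r))\,dr\qquad(|\theta|\le\epsilon).\tag{B.7}$$

If $z$ is as in (b), then $\Psi(0,1)=0$. Convexity gives $\Psi((1-\epsilon)x,\epsilon)\le(1-\epsilon)\Psi(x,0)$, and hence $\Gamma(\zeta,\epsilon)\ge(1-\epsilon)\Gamma(\zeta,0)$. Substituting (B.7) yields (B.2). For $z=0$, (B.2) follows from $\Gamma(\zeta,0)\ge0$.

*Step 4: monotonicity.* Let $x$ be a maximizer at $(\zeta(\sigma),0)$. The subgradient inequality and (B.7) give
$$\int_\sigma^{\sigma'}V_{P+x}(\tau(r))\,dr\ge0\qquad(\sigma'>\sigma).$$
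The integrand has the sign of $\tau(r)-\tau(\sigma)$. If $\tau$ were not nondecreasing, we could choose $\sigma<\sigma'$ with $\tau<\tau(\sigma)$ on $(\sigma,\sigma']$, a contradiction.

If $\tau=t_0$ on $[0,\sigma]$ for some $\sigma>0$, then $\zeta(\sigma)=-\sigma a(t_0)$, and $\Gamma(\zeta(\sigma),0)=0$ by (B.7). This contradicts (B.5), so (a) holds. Finally, both conclusions are unchanged when $P$ is normalized. □

We use the lemma through a sequence of scales. Given $\eta\in(0,1/2)$ and $0<h_1\le\tau(\sigma_0)-t_0$, choose $\sigma_i$ and $h_{i+1}$ recursively by
$$\tau(\sigma_i)=t_0+h_i,\qquad h_{i+1}=\frac\eta{\sigma_i}\int_0^{\sigma_i}\{\tau(r)-t_0\}\,dr.$$
Then $0<h_{i+1}\le\eta h_i$. For $z$ as in (b), constants $b_1,b_2$, and any $i$, inequality (B.2) at $\sigma_i$ gives
$$V_{P+z}(t_0+x)\le-b_1x+b_2h_{i+1}\ \text{ on }[0,h_i]\quad\Longrightarrow\quad b_1\le\eta b_2.\tag{B.8}$$

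### B.3. Proof of Theorem 4.1(i)

*Proof.* Suppose that such a surrogate exists, and put $c_\psi=\sup\psi'$. Since $p<\pi_\alpha$, there are $t_*$ and $s\in\Sigma$ with $0<t_*-s<1$ and $m(t_*)<\alpha\gamma J$, where $J=|\psi'(s+)-\psi'(s-)|$. The function $V_P'(t)$ is jointly continuous, so
$$\mathcal O=\{P\in\mathcal P:\ 0<T(P)-s<1,\ \ V_P'(T(P))<\alpha\gamma J\,P(\mathcal Y)\}$$
is an open cone. To see that it is nonempty, take a density nearly attaining $m(t_*)$ and add a small multiple of a positive two-step density with root $t_*$.

Take $P$ and $t_0=T(P)$ from Lemma B.2, and put $\mu=V_P'(t_0)$. Fix $M$ with $\mu/J<M<\alpha\gamma$. Choose $\eta>0$ so small that
$$M(1+\eta)<\alpha\gamma(1-M\eta),\qquad MJ-\mu>\eta(1+M+5Mc_\psi).\tag{B.9}$$
Choose $h_1$ so small that $t_0-s+2h_1<1$ and $V_P'\le\mu+\eta$ on $[t_0,t_0+h_1]$. Require also that $\psi'$ be within $\eta/2$ of $\psi'(s-)$ on $(s-2h_1,s)$, and of $\psi'(s+)$ on $(s,s+2h_1)$.

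Let $\nu_i$ be the uniform density on $[t_0-s+h_i,\ t_0-s+2h_i]$, and take $n>(1+2/\eta)^d$. Lemma B.1(i) gives a subspace $Z$ of $\mathcal M=\operatorname{span}(P,\nu_1,\dots,\nu_n)$ that is flat at $P$ and has codimension at most $d$.

Give $\mathcal M/Z$ the quotient of the norm $\|\cdot\|_1$. By volume comparison, its unit ball contains at most $(1+2/\eta)^d$ points at mutual distances exceeding $\eta$. Hence $\nu_j-\nu_i$ is within $\eta$ of $Z$ for some $i<j$.

Let $\xi=\pm(\nu_j-\nu_i)$, with sign opposite to that of $\psi'(s+)-\psi'(s-)$. Take $z\in Z$ with $\|z-\xi\|_1\le\eta$, and put $q=P+Mz$.

The negative part of $q$ has mass at most $M(1+\eta)$, and $q(\mathcal Y)\ge1-M\eta$. By (B.9), condition (3.2) holds for a member of $\mathcal G_\alpha$ whose component $G_1$ is proportional to that negative part. Thus $S_q$ is convex. Since $Z$ is flat, Lemma B.2(b) applies to $Mz$. In particular, $V_q(t_0)=0$.

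For $2h_j\le x\le h_i$, the residual $t_0+x-y$ lies to the right of $s$ under $\nu_j$ and to the left of $s$ under $\nu_i$. Hence $V_\xi'(t_0+x)\le-J+\eta$ there. Everywhere we have $V_\xi'\le c_\psi$ and $|V_{z-\xi}'|\le c_\psi\eta$, and also $J\le c_\psi$. Integrating from $t_0$ and using $h_j\le h_{i+1}$, we obtain
$$V_q(t_0+x)\le-\{MJ-\mu-\eta(1+M+Mc_\psi)\}\,x+4Mc_\psi h_{i+1}\qquad(0\le x\le h_i).$$
By (B.8), this contradicts the second inequality in (B.9). □

### B.4. Proof of Theorem 4.1(ii)

*Proof.* Again put $c_\psi=\sup\psi'$. Since $p>\pi_\alpha$, we have $\sup_t\gamma\alpha J(t)/m(t)<1$. By Condition 4.1, there is $\epsilon>0$ such that
$$m(t)-\epsilon\ge\gamma\{\alpha J(t)+\epsilon\}\qquad(0<t<1).\tag{B.10}$$

*Choice of $\omega$.* We claim that, for some $\omega>0$, all $t\in(0,1)$ and all bounded probability densities $P$,
$$|V_P(t)|\le3\omega\quad\Longrightarrow\quad V_P'(t)\ge m(t)-\epsilon.\tag{B.11}$$
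Otherwise there are $P_n$ and $t_n\to t$ with $V_{P_n}(t_n)\to0$ and $V_{P_n}'(t_n)<m(t_n)-\epsilon$.

If $0<t<1$, mix $P_n$ with a vanishing weight of the uniform density on $[0,t_n]$ or $[t_n,1]$, so that $t_n$ becomes an exact root. The curvature changes by $\mathrm o(1)$, contradicting the definition of $m(t_n)$.

If $t\in\{0,1\}$, either the positive or the negative part of $\psi(t_n-y)$ tends to zero uniformly. Then $\int|\psi(t_n-y)|\,dP_n\to0$, so $t_n-Y\to0$ in $P_n$-probability. Hence $\liminf V_{P_n}'(t_n)\ge m_0$, contradicting (A.1).

*Choice of $N$.* Take $N\ge c_\psi/\omega$. If $t\in I(w)$, every bounded density with bin masses $w$ satisfies $|V_P(t)|\le3\omega$. Taking the infimum over these densities in (B.11) gives
$$w\cdot g''(t)\ge m(t)-\epsilon\qquad\text{for almost every }t\in I(w).\tag{B.12}$$

Put $r_y(t)=L(y,t)-e(y)\cdot g(t)$ and $r_G=\int r_y\,dG(y)$. Then $0\le r_y''\le c_\psi$ almost everywhere. For large $N$, each closed bin contains at most one point of $t-\Sigma$. Uniformly as $N\to\infty$, we have $r_y''(t)\le J(t)+\mathrm o(1)$ on bins whose interior contains such a point, and $r_y''(t)=\mathrm o(1)$ on the others.

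The former bins have mass at most $\alpha+B|\Sigma|/N$ under any $G\in\mathcal G_\alpha$. We can therefore fix $N$ so that
$$r_G''(t)\le\alpha J(t)+\epsilon\qquad\text{for almost every }t\in(0,1),\text{ for each }G\in\mathcal G_\alpha.\tag{B.13}$$

*Convexity.* Take $C=\gamma c_\psi/2$. Write $S(y,(t,v))=r_y(t)-e(y)\cdot v+\Phi(t,v)$, where
$$\Phi(t,v)=\sup_{w\in\Delta}\{w\cdot v+w\cdot g(t)+\Theta(t,w)-\Lambda|w|^2\}.$$
Up to a linear function of $v$, $S(y,\cdot)-(1-p)S_G$ equals $r_y+p(\Phi-\gamma r_G)$. The function $r_y$ is convex, and suprema preserve convexity. So it suffices to show that
$$t\mapsto w\cdot g(t)+\Theta(t,w)-\gamma r_G(t)$$
is convex for each $w$.

This function has a Lipschitz derivative. Its second derivative is nonnegative almost everywhere on $I(w)$, by (B.10), (B.12) and (B.13). On the rest of $[0,1]$ it is at least $2C-\gamma c_\psi=0$, and outside $[0,1]$ it is zero.

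*Calibration.* Take $\Lambda=CNc_\psi^2/\omega^2$. For any distribution $P$, put $w_P=\int e\,dP$. Choosing $w=w_P$ in $\Phi$ gives
$$S_P(t,v)\ge L_P(t)-\Lambda|w_P|^2\ge L_P(\kappa(t,v))-\Lambda|w_P|^2.\tag{B.14}$$

Let $t_P\in[0,1]$ be the smallest root of $L_P'$, and let $v_P=2\Lambda w_P-g(t_P)$. Then
$$S_P(t_P,v_P)=L^*(P)-\Lambda|w_P|^2+\sup_{w\in\Delta}\{\Theta(t_P,w)-\Lambda|w-w_P|^2\}.$$
We have $|\sum_jw_{P,j}\psi(t_P-y_j)|\le\omega$ and $|\psi|\le c_\psi$. Hence $t_P\in I(w)$ whenever $|w-w_P|\le\omega/(c_\psi\sqrt N)$. For all other $w$, $\Theta(t_P,w)\le C\le\Lambda|w-w_P|^2$. The supremum is therefore zero.

It follows that $S^*(P)=L^*(P)-\Lambda|w_P|^2$, and (B.14) gives (4.2). □

### B.5. Proof of Theorem 4.2

The argument follows flat subspaces toward distributions with more and more tied predictions. Khurana et al. (2025) proved a related restriction on ties for strongly convex differentiable surrogates.

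*Proof.* Choose disjoint closed neighborhoods $[a_i,b_i]$ of the $y_i$ in $[0,1]$, with $b_1+s_+<a_2+s_-$. Let $\nu_i$ be $G$ conditioned on $[a_i,b_i]$, and let $\mathcal M=\{\sum_iq_i\nu_i\}\cong\mathbb R^K$. By Lemma 3.2, every distribution in $\mathcal M$ is interior to $\mathcal C$. We may assume $d<K$.

Let $c_+$ and $-c_-$ be the slopes of the two tails, and put $\beta=c_-/(c_++c_-)$. For $1\le j<K$, define
$$I_j=[b_1+s_+,\ a_{j+1}+s_-],\qquad E_j=\Big\{q:\ q_1=\beta\sum_iq_i,\ \ q_2=\dots=q_j=0\Big\}.$$

On $I_{K-1}$, the function $L_{\nu_1}$ has slope $c_+$. For $i\ge2$, the slope of $L_{\nu_i}$ is $-c_-$ to the left of $a_i+s_-$, and is strictly larger to the right of $b_i+s_-$. Consequently, for $q\ge0$,
$$L_q\text{ is constant on }I_j\iff q\in E_j.\tag{B.15}$$
Let $\mathcal F_j$ be the set of distributions in $E_j$ with $q_{j+1},\dots,q_K>0$.

*Claim. If $P\in\mathcal F_j$, $Z$ is flat at $P$, and $z\in Z$ satisfies $P+\epsilon z\ge0$ for some $\epsilon>0$, then $z\in E_j$.*

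Rescale $z$ so that $P\pm z\in\mathcal C$ and $P+z$ is a nonzero positive measure. The risk $L_{P+\nu_1/n}$ is strictly increasing on $I_j$, so its minimizers are at most $\min I_j$. By calibration, there are $u_n$ with
$$S_{P+\nu_1/n}(u_n)\le S^*(P+\nu_1/n)+1/n,\qquad\kappa(u_n)\le\min I_j+1/n.$$
Since $S_{\nu_1}$ is bounded below and $S^*$ is upper semicontinuous, $(u_n)$ is a minimizing sequence for $S_P$. By (B.1), it is also one for $S_{P+z}$.

Calibration at $P+z$ now shows that $L_{P+z}$ has a minimizer at most $\min I_j$. The same argument with $\nu_K$ gives a minimizer at least $\max I_j$. By convexity, $L_{P+z}$ is constant on $I_j$, and (B.15) proves the claim.

We show by induction that every $P\in\mathcal F_j$ has a flat subspace $Z\subset E_j$ of dimension $K-d$. For $j=1$, all coordinates of $P$ are positive, so this follows from Lemma B.1(i) and the claim.

For $j\ge2$, approach $P$ along a segment by points $P_n\in\mathcal F_{j-1}$. Concavity and upper semicontinuity give $S^*(P_n)\to S^*(P)$. By the induction hypothesis and Lemma B.1(ii), a subsequence yields a flat subspace $Z\subset E_{j-1}$ at $P$, of dimension $K-d$.

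Any $z\in Z$ has $z_2=\dots=z_{j-1}=0$. After changing its sign if necessary, $z_j\ge0$. Then $P+\epsilon z\ge0$ for small $\epsilon>0$, and the claim gives $z\in E_j$. This completes the induction.

Since $E_{K-1}$ has dimension one, $K-d\le1$. □

### B.6. Proof of Theorem 4.3

*Proof.* Suppose that no such $F$ exists. Define
$$S(y,u)=p\,\ell_1(y,u)+\frac{1-p}2\Big\{\ell_0(u)+\int\ell_1(y',u)\,dG(y')\Big\}.$$
The expected loss in the theorem is $S_{(F+G)/2}$. So $S$ is calibrated for the pinball loss on the open cone
$$\mathcal O=\{P:\ P-\tfrac12P(\mathcal Y)G\in\mathcal P\}.$$
Moreover, $S_q$ is convex whenever $q(\mathcal Y)>0$ and $q+\frac\gamma2q(\mathcal Y)G\ge0$.

Take $P$ and $t_0$ from Lemma B.2. Choose $c>0$ with $\gamma G\ge4c$, and put $b=\|P\|_\infty+c$. Choose the scales with
$$h_1\le\frac1{8b},\qquad\eta<\min\Big\{\frac18,\ \frac c2,\ \frac c{2b},\ \operatorname{ess\,inf}P\Big\}.$$
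Let $I_i=[t_0+h_{i+1},t_0+h_i)$ and $\xi_i=-(P+c)1_{I_i}$, and take $n>db/\eta$. Lemma B.1(i) gives a subspace $Z$ of $\mathcal M=\operatorname{span}(P,\xi_1,\dots,\xi_n)$ that is flat at $P$ and has codimension at most $d$.

Give $\mathcal M/Z$ the quotient of the norm $\|\cdot\|_\infty$. By Auerbach's lemma, this norm is at most the sum of the absolute values of at most $d$ linear functionals of norm one. The $I_i$ are disjoint, so $\|\sum_i\pm\xi_i\|_\infty\le b$ for all choices of signs. Hence the quotient norms of the $\xi_i$ sum to at most $db$. In particular, $\|z-\xi_i\|_\infty\le\eta$ for some $i$ and some $z\in Z$.

Put $q=P+z$. Then $-3c/2\le q\le-c/2$ on $I_i$, and $0\le q\le b-c/2$ elsewhere. Also $q(\mathcal Y)\ge3/4$. Thus $S_q$ is convex, and Lemma B.2(b) applies. For $0\le x\le h_i$,
$$V_q(t_0+x)=\int_{t_0}^{t_0+x}q(y)\,dy\le-\frac c2\,x+bh_{i+1}.$$
By (B.8), $c/2\le\eta b$, contrary to the choice of $\eta$. □

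### B.7. Proofs of Theorem 4.4 and Corollary 4.1

*Proof.* We use the stability argument of Bousquet and Elisseeff (2002). As a function of $f$, the augmented loss is convex and Lipschitz with constant $\rho=2C_S/p$. Let $\widetilde{\mathcal R}(f)$ be its expectation.

Let $f'$ be the solution of (3.4) after one observation is replaced. Strong convexity of the two objectives gives $2\lambda\|f'-\widehat f_\lambda\|^2\le2\rho\|f'-\widehat f_\lambda\|/n$. So the loss at any observation changes by at most $\rho^2/(\lambda n)$. By exchangeability and the optimality of $\widehat f_\lambda$, every fixed $f$ satisfies
$$\mathrm E\{\widetilde{\mathcal R}(\widehat f_\lambda)+\lambda\|\widehat f_\lambda\|^2\}\le\widetilde{\mathcal R}(f)+\lambda\|f\|^2+\frac{4C_S^2}{p^2\lambda n}.$$

Let $b=\widetilde{\mathcal R}-\mathcal R_S$. By Assumption 2.1 and the mean computed in Lemma 3.1,
$$|b(f)-b(0)|\le C_S\,\mathrm{Err}\,\|f\|\le\lambda\|f\|^2+\frac{C_S^2\,\mathrm{Err}^2}{4\lambda}.$$
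Applying this to $\widehat f_\lambda$ and to $f$, and minimizing over $f$, gives the stated bound for the excess $S$-risk. Integrating (4.2) over $\widetilde X$ transfers it to the excess $L$-risk.

The minimizers $(t_P,v_P)$ of Section B.4 define a bounded measurable Bayes function for $S$. By universality, this function can be approximated in $L^1$ by elements of $\mathcal H^{N+1}$. Since $S$ is Lipschitz, $A(\lambda)\to0$.

Both factors in the definition of $\mathrm{Err}$ are bounded. Either hypothesis of Corollary 4.1 therefore gives $\mathrm{Err}=\mathrm O_p(n^{-1/2})$, and the corollary follows from Markov's inequality. □

## References

A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. In *Conference on Learning Theory*, pages 4–22, 2015.

A. N. Angelopoulos, J. C. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

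M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel–Young losses. *Journal of Machine Learning Research*, 21, 2020.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

A. Chakrabortty, J. Lu, T. T. Cai, and H. Li. High dimensional M-estimation with missing outcomes: A semi-parametric framework. arXiv:1911.11345, 2019.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106:746–762, 2011.

D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

T. Liu and Y. Goldberg. Kernel machines with missing responses. *Electronic Journal of Statistics*, 14:3766–3820, 2020.

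N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems*, pages 1196–1204, 2013.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

L. van der Laan, M. Carone, and A. Luedtke. Combining T-learning and DR-learning: A framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972, 2024.

B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 18, 2018.
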